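# A One-Stage Proof of Global Convergence for a Trust Region Algorithm in Optimal Control

Claude

*Autonomous unpublished manuscript*

*Abstract*—**A short proof is given of the global convergence theorem for the trust region algorithm of Fukushima and Yamamoto. Under their assumptions, which include a cost bounded from below, a uniformly continuous gradient, and uniformly bounded coefficients in the second variation, the entire sequence of gradients tends to zero. The usual proofs first obtain a subsequence and then extend the result by a second argument. Here the limit is obtained directly, because the rule by which the algorithm enlarges the trust region allows a small radius only where the gradient is small.**

## I. Introduction

This note concerns the main theorem of Fukushima and Yamamoto [5, Theorem 3.3]. It states that, for a cost bounded from below and under the regularity assumptions recalled in Sections II and III, their trust region algorithm drives the gradient to zero from any initial control. The argument printed in [5] reaches only the lower limit, and the rest is deferred to a technical report, which we have not seen.

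The standard proofs of such theorems have two stages. The first, going back to Powell [8], shows by contradiction that some subsequence of gradients tends to zero. The second adds up the cost reductions along a stretch of iterations and compares them with the distance traveled. In the argument of Thomas [11], [2, Theorem 6.4.6], the stretch joins two levels of the gradient norm. In that of Shultz, Schnabel, and Byrd [10], [7, Theorem 4.6], the shortest known to us, it ends when the iterates leave a ball. The recent treatment by Rieussec and Bastin [9] retains both stages, and bounds the radius below in terms of the *smallest* gradient norm met so far. Curtis, Lubberts, and Robinson [3] need only one stage, but for a different algorithm, whose radius is defined as a multiple of the gradient norm. The obstacle they identify for traditional rules is that the gradient may become too large relative to the radius.

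We show that the unmodified algorithm of [5] keeps the radius bounded below in terms of the *current* gradient norm, so that the second stage can be dropped. The proof goes back to the last iteration that did not enlarge the radius and sums a geometric series. It uses the fact that the enlargement factor in [5] exceeds one.

This device has precedents. The closest is in direct search, where Kungurtsev, Rinaldi, and Zeffiro [6] use the expansion of the step sizes, which there tend to zero, to transfer a gradient bound from an unsuccessful iteration to the successful ones preceding it; see also [4, Section 2.4.1]. Going back to the last reduction of the radius occurs in the study of accumulation points of nonsmooth trust region methods [1], and strict enlargement is used for second-order results in [2, Section 6.6]. Our contribution is the radius bound of Lemma 3.1 and the resulting proof.

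## II. Trust Region Method and Assumptions

We recall the setting of [5]. For a fixed $T$, the problem is to minimize

$$J(u)=F(x(T))+\int_0^T L(x(t),u(t),t)\,dt \tag{2.1}$$

over vector-valued controls $u\in L^2[0,T]$, where

$$\dot x=f(x,u,t),\qquad x(0)=x_0. \tag{2.2}$$

The inner product and norm of $L^2[0,T]$ are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. Put $H=L+\lambda'f$, where $\dot\lambda=-H_x$ and $\lambda(T)=F_x(x(T))$. Let $g(u)\in L^2[0,T]$ denote $H_u$ evaluated along $u$ and its state and adjoint. The quadratic model at $u$ is

$$\begin{aligned}Q(v)={}&\langle g(u),v\rangle+\tfrac12\,y(T)'F_{xx}(x(T))y(T)\\&+\tfrac12\int_0^T\left[v'H_{uu}v+2v'H_{ux}y+y'H_{xx}y\right]dt,\end{aligned} \tag{2.3}$$

where

$$\dot y=f_xy+f_uv,\qquad y(0)=0. \tag{2.4}$$

The following standing assumptions of [5] are in force throughout.

*A1)* The functions $f$, $F$, and $L$ are twice continuously differentiable, each control determines a unique state and adjoint, and the auxiliary problems in Step 1 below have solutions.

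*A2)* At each control $u$, we have $J(u+v)-J(u)=Q(v)+o(\|v\|^2)$.

*A3)* The coefficient matrices in (2.3) and (2.4) are bounded on $[0,T]$, uniformly in $u$.

By A3) and Gronwall's inequality, $\max_t|y(t)|\le c\|v\|$ with $c$ independent of $u$. Hence there is a constant $M>0$ such that

$$|Q(v)-\langle g(u),v\rangle|\le\tfrac12M\|v\|^2\quad\text{for all }u,v. \tag{2.5}$$

Together with A2), this shows that $g$ is the Fréchet gradient of $J$. The remainder in A2) need not be assumed uniform in $u$.

Given constants $0<\eta_1<\eta_2<1$ and $0<\gamma_1<1<\gamma_2$, a control $u^0$, and a radius $\Delta^0>0$, the algorithm repeats the following steps for $k=0,1,\dots$.

*Step 1:* Let $Q^k$ be the model at $u^k$. Find a minimizer $v^k$ of $Q^k$ on $\|v\|\le\Delta^k$, and stop if $v=0$ is a minimizer.

*Step 2:* Otherwise $Q^k(v^k)<0$. Compute

$$\rho^k=\{J(u^k+v^k)-J(u^k)\}/Q^k(v^k).$$

*Step 3:* Set

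$$(u^{k+1},\Delta^{k+1})=\begin{cases}(u^k,\ \gamma_1\Delta^k)&\text{if }\rho^k<\eta_1,\\(u^k+v^k,\ \Delta^k)&\text{if }\eta_1\le\rho^k<\eta_2,\\(u^k+v^k,\ \gamma_2\Delta^k)&\text{if }\rho^k\ge\eta_2.\end{cases}$$

We call iteration $k$ *rejected* in the first case and *accepted* in the other two. The cost never increases from one iteration to the next.

## III. Convergence Analysis

Write $g^k=g(u^k)$, which is $H_u^k$ in the notation of [5], and let

$$\omega(r)=\sup\{\|g(u)-g(w)\|:\ \|u-w\|\le r\}.$$

The function $\omega$ is nondecreasing, and uniform continuity of $H_u$ with respect to $u$ means that $\omega(r)\to0$ as $r\to0$.

We need two familiar estimates for a single step. As in [8], compare $v^k$ with the feasible point $-rg^k/\|g^k\|$, or with $0$ if $g^k=0$. By (2.5),

$$-Q^k(v^k)\ge r\|g^k\|-\tfrac12Mr^2\qquad\text{for }0\le r\le\Delta^k. \tag{3.1}$$

By the mean value theorem, $J(u^k+v^k)-J(u^k)=\langle g(u^k+\theta v^k),v^k\rangle$ for some $\theta\in(0,1)$. So (2.5) also gives

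$$J(u^k+v^k)-J(u^k)-Q^k(v^k)\le\Delta^k\omega(\Delta^k)+\tfrac12M(\Delta^k)^2. \tag{3.2}$$

The following lemma says that a small radius forces a small gradient at the same iteration.

*Lemma 3.1:* Let $C=1/\gamma_1+1/(\gamma_2-1)$. If $\Delta^k<\Delta^0$, then

$$(1-\eta_2)\|g^k\|\le2\omega(C\Delta^k)+MC\Delta^k. \tag{3.3}$$

*Proof:* Since $\Delta^k<\Delta^0$, there is a last index $j<k$ with $\rho^j<\eta_2$. At this index the left-hand side of (3.2) equals $(1-\rho^j)|Q^j(v^j)|$, which exceeds $(1-\eta_2)|Q^j(v^j)|$. Applying (3.1) with $r=\Delta^j$ and dividing by $\Delta^j$, we get

$$(1-\eta_2)\|g^j\|\le\omega(\Delta^j)+M\Delta^j. \tag{3.4}$$

Every iteration strictly between $j$ and $k$ multiplies the radius by $\gamma_2$, and $\gamma_1\Delta^j\le\Delta^{j+1}\le\Delta^k$. Therefore

$$\sum_{i=j}^{k-1}\Delta^i\le\left(\gamma_1^{-1}+\gamma_2^{-1}+\gamma_2^{-2}+\cdots\right)\Delta^k=C\Delta^k.$$

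Thus both $\Delta^j$ and $\|u^k-u^j\|$ are at most $C\Delta^k$. Hence $\|g^k\|\le\|g^j\|+\omega(C\Delta^k)$, and (3.4) yields (3.3). □

We can now prove Theorem 3.3 of [5].

*Theorem 3.2:* Assume A1)–A3). Let $J$ be bounded from below, and let $H_u$ be uniformly continuous with respect to $u$. Then every infinite sequence $\{u^k\}$ produced by the algorithm satisfies

$$\lim_{k\to\infty}\|H_u^k\|=0.$$

*Proof:* Given $\varepsilon>0$, we show that $K=\{k:\|g^k\|\ge\varepsilon\}$ is finite. Choose $\delta\in(0,\Delta^0]$ so small that

$$2\omega(C\delta)+MC\delta<(1-\eta_2)\varepsilon.$$

Then $M\delta<\varepsilon$, and Lemma 3.1 shows that $\Delta^k\ge\delta$ for every $k\in K$.

If $k\in K$ is accepted, (3.1) with $r=\delta$ gives

$$J(u^k)-J(u^{k+1})\ge-\eta_1Q^k(v^k)\ge\tfrac12\eta_1\varepsilon\delta.$$

Since the costs are nonincreasing and bounded from below, $K$ contains only finitely many accepted indices.

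If $k\in K$ is rejected, then $k+1\in K$ and $\Delta^{k+1}=\gamma_1\Delta^k$. As the radius is at least $\delta$ on $K$, such a run of rejections must end at an accepted index in $K$. Every element of $K$ therefore equals or precedes one of finitely many indices, and $K$ is finite. □

Estimates (3.1), (3.2), and (3.4), and the count of accepted iterations, are already needed in the first stage of the classical proof. The only added ingredient is the geometric sum, and it replaces the whole second stage.

## IV. A Quantitative Consequence

The proof above is complete as it stands, and it uses the constant $M$ only at the iterates. Since (2.5) holds at every control, a classical second-difference argument of Schwarz makes $\omega$ explicit. This shows that the uniform continuity hypothesis is automatically satisfied, and it turns Lemma 3.1 into a linear bound.

*Corollary 4.1:* Under A1)–A3), we have $\omega(r)\le3Mr$, and at every iteration

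$$\Delta^k\ge\min\{\Delta^0,\ \kappa\|g^k\|\},\qquad\kappa=\frac{1-\eta_2}{7MC}. \tag{4.1}$$

If, moreover, $J$ is bounded from below, then the sum of $\|g^k\|^2$ over the accepted iterations is finite.

*Proof:* Fix $u$, $v\ne0$, $N>M$, and a sign, and put $h(s)=\frac12Ns^2\|v\|^2\pm J(u+sv)$. By A2) and (2.5), for each $s$ and all sufficiently small $\tau\neq0$,

$$h(s+\tau)+h(s-\tau)-2h(s)\ge(N-M)\tau^2\|v\|^2+o(\tau^2)>0.$$

So $h$ minus an affine function has no local maximum. Being continuous, $h$ lies below its chords, that is, it is convex. Compare $h(1)$ with the tangent at $0$, use both signs, and let $N\to M$. For $R(u,v)=J(u+v)-J(u)-\langle g(u),v\rangle$, this gives $|R(u,v)|\le\frac12M\|v\|^2$. Whenever $\|w\|=\|v\|$, it follows that

$$\langle g(u+v)-g(u),w\rangle=R(u,v+w)-R(u,v)-R(u+v,w)\le3M\|v\|^2.$$

Hence $\omega(r)\le3Mr$, and (4.1) follows from Lemma 3.1.

For the last assertion we may suppose that the sequence is infinite. By Theorem 3.2 and (4.1), $\Delta^k\ge\kappa\|g^k\|$ for all large $k$. Since $M\kappa<1$, (3.1) with $r=\kappa\|g^k\|$ shows that each such iteration, if accepted, lowers the cost by at least $\frac12\eta_1\kappa\|g^k\|^2$. These reductions have a finite sum. □

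For example, the values $\eta_2=0.75$, $\gamma_1=0.25$, and $\gamma_2=2$ quoted in [5] give $C=5$ and $\kappa=1/(140M)$.

## V. Conclusion

The global convergence theorem of [5] has been proved under its original hypotheses, for all admissible parameters and without an intermediate result on the lower limit. Section III needs no compactness and no bound on the controls or the radii. It applies unchanged to any functional on a real Hilbert space that is bounded from below and has a uniformly continuous gradient, provided the models satisfy (2.5) at the iterates and Steps 1–3 are followed. The condition $\gamma_2>1$, which is part of the algorithm, is what makes the geometric sum converge. The argument does not cover other radius rules that may omit the enlargement, for which the two-stage proof remains available.
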